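# Facets for Influence Maximization in Social Networks: A Short Proof That Exploits Tight Seed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the conditions of Wu and Küçükyavuz (2015) under which a submodular optimality cut for influence maximization defines a facet. We prove them with a single union bound. Necessity holds because every seed set at which the cut is tight reaches the set $S$ that generates the cut. Sufficiency holds because a node of $S$ can be exchanged for a predecessor. The proof is self-contained and constructs no auxiliary cuts. At no extra cost, it extends sufficiency from $|S|\le 1$ to every $S$ smaller than the seed budget. It also identifies the graphs on which the original statement needs a correction, and supplies that correction.

**Keywords:** social networks; influence maximization; submodular inequalities; facets; live-arc graphs

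## 1. Introduction

A marketer who can approach only $k$ members of a social network wants to choose those whose recommendations will spread furthest. Exact methods for this problem sample the random spread and bound the influence in each sample by linear cuts. There are exponentially many such cuts, so it is useful to know which of them define facets. This paper gives a short proof of the basic result on that question.

### 1.1 Literature Review

Kempe et al. (2003) reduce influence in the independent cascade and linear threshold models to reachability in random live-arc graphs. Nemhauser and Wolsey (1981) formulate submodular maximization as an integer program with one inequality for each subset of the ground set. Wu and Küçükyavuz (2015) combine these ideas in a delayed constraint generation algorithm. Their main theoretical result, Proposition 4.2, gives facet conditions for the resulting cuts. They approach necessity by constructing a dominating cut for each violated condition, and sufficiency by listing points in two separate cases. We know of no other proof of the necessary conditions. Our numbering and comments refer to the arXiv text, which we have not compared with the journal version (Wu and Küçükyavuz, 2018).

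Among later studies, Güney et al. (2021) treat influence maximization as a covering problem and relate its Benders cuts to the submodular cuts. Wu and Küçükyavuz (2017) give facet conditions for probabilistic partial set covering, and Huang et al. (2023) do so for robust submodular maximization. As we recall it, the sufficient condition of Huang et al. exchanges an element of $S$ for one that makes it redundant. Our predecessor exchange is of this kind, and we do not claim that idea as new. Testing a facet through the equations satisfied by its points is also standard (see Nemhauser and Wolsey, 1988).

### 1.2 Our contributions

We derive validity, necessity and sufficiency from one inequality and its equality case. The original proof normalizes $S$, selects nodes with disjoint sets of root ancestors, and recomputes the coefficients of two auxiliary cuts. All of these steps disappear. If a necessary condition fails, then the face simply lies in a hyperplane $x_i=1$ or $\sum_j x_j=k$. One short argument replaces both sufficiency cases and covers all $|S|<k$. We use no result of the original paper, and we do not need the theorem of Nemhauser and Wolsey.

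### 1.3 Outline

Section 2 states the original result, and Section 3 contains the proof. Section 4 gives examples and extensions, and Section 5 concludes. Appendix A recalls the classical argument behind the algorithm.

## 2. Facet Conditions of Wu and Küçükyavuz (2015)

The result concerns one scenario, so we omit the scenario index. Let $G=(V,A)$ be its live-arc graph, a directed graph without loops on $V=\{1,\dots,n\}$. Let $k$ be an integer with $1\le k\le n$.

For $X\subseteq V$, let $\hat R(X)$ be the set of nodes reachable from $X$, including $X$ itself, and let $R(X)=\hat R(X)\setminus X$. We say that $X$ *reaches* $S$ if $S\subseteq\hat R(X)$. The influence of $X$ is $\sigma(X)=|\hat R(X)|$. We identify $X$ with its characteristic vector $x$, and define

$$P=\operatorname{conv}\Big\{(\theta,x)\in\mathbb R\times\{0,1\}^n:\ \theta\le\sigma(x),\ \sum_{j\in V}x_j\le k\Big\}.$$

The *submodular optimality cut* generated by $S\subseteq V$ is

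$$\theta\le\sigma(S)+\sum_{j\in V}r_j(S)\,x_j,\qquad\text{where } r_j(S)=|\hat R(\{j\})\setminus\hat R(S)|. \tag{1}$$

Wu and Küçükyavuz impose all the cuts (1) in place of $\theta\le\sigma(x)$. For binary $x$ this is equivalent, by inequality (2) below and the choice $S=X$. The cardinality constraint is not displayed in their definition of the set, but it belongs to their model and is used in their proof. The unconstrained set is the case $k=n$, which we settle in Section 4.2.

Let $T$ be the set of *roots*, that is, nodes of in-degree zero. Their Proposition 4.2 makes two assertions.

- If (1) defines a facet of $P$, then $S\cap T=\emptyset$, and $S\subseteq R(T')$ for some $T'\subseteq T$ with $|T'|<k$.
- These conditions suffice if $S=\emptyset$, or if $|S|=1$ and $k\ge2$.

The first assertion tacitly assumes that every node is reachable from a root, and it can fail otherwise (Example 1). To treat all graphs, let $T^*$ be the union of the strongly connected components that have no entering arc. Every node is reachable from $T^*$, because the components form an acyclic graph. We have $T\subseteq T^*$, with equality exactly when every node is reachable from a root. In particular, $T^*=T$ if $G$ is acyclic.

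## 3. A Proof by Tight Seed Sets

**Theorem 1.** *For every $S\subseteq V$, inequality (1) is valid for $P$. If it defines a facet of $P$, then*

*(i) $S\cap T=\emptyset$, and*

*(ii) some $T'\subseteq T^*$ with $|T'|<k$ reaches $S$.*

*Conversely, if $|S|<k$, then condition (i) alone is sufficient.*

**Proof.** For $X\subseteq V$, count separately the reached nodes inside and outside $\hat R(S)$:

$$\sigma(X)=|\hat R(X)\cap\hat R(S)|+\Big|\bigcup_{j\in X}\big(\hat R(\{j\})\setminus\hat R(S)\big)\Big|\ \le\ \sigma(S)+\sum_{j\in X}r_j(S). \tag{2}$$

Hence (1) is valid. Call $X$ *tight* if $|X|\le k$ and equality holds in (2). The intersection in (2) has size $\sigma(S)$ exactly when $X$ reaches $S$, and nodes $j\in S$ contribute empty sets to the union. Therefore:

**(a)** Every tight set reaches $S$.

**(b)** A set of at most $k$ nodes is tight if it reaches $S$ and has at most one node outside $S$.

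The polyhedron $P$ has dimension $n+1$, since it contains $(0,\mathbf 0)$, $(\sigma(\{1\}),\mathbf e_1)$ and $(0,\mathbf e_j)$ for every unit vector $\mathbf e_j$. The face defined by (1) is the convex hull of the points $(\sigma(X),x)$ with $X$ tight, and on this face $\theta$ is an affine function of $x$. Thus (1) defines a facet if and only if no hyperplane of $\mathbb R^n$ contains all tight sets.

*Necessity.* Suppose that (1) defines a facet.

(i) A root is reachable only from itself. If $S$ contained a root $i$, then by (a) all tight sets would lie in the hyperplane $x_i=1$.

(ii) Some tight set lies off the hyperplane $\sum_j x_j=k$, and so has fewer than $k$ nodes. It reaches $S$ by (a). Replace each of its nodes by a node of $T^*$ that reaches it, to obtain $T'$.

*Sufficiency.* Let $|S|<k$ and $S\cap T=\emptyset$, and suppose that all tight sets satisfy $a^\top x=b$. If $j\notin S$, then $S\cup\{j\}$ and $S$ are tight by (b). If $j\in S$, then there is an arc $(p,j)$, and $S\cup\{p\}$ and $(S\cup\{p\})\setminus\{j\}$ are tight by (b). In both cases two tight sets differ only in $j$, so $a_j=0$. Hence $a=\mathbf 0$, and no hyperplane contains all tight sets. ∎

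Theorem 1 contains the result stated in Section 2. Both of the original sufficiency cases have $|S|<k$. For necessity, if $T^*=T$, then (i) makes $S$ disjoint from $T'$, so (ii) gives $S\subseteq R(T')$. If $k=1$, then both forms of the second condition say that $S=\emptyset$. For every remaining pair $(G,k)$ the original necessity statement is false, as we show next.

## 4. Examples and Extensions

Nothing in this section is needed for the proof of Theorem 1.

### 4.1 Comparison with the original statement and proof

**Example 1.** Let $A=\{(1,2),(2,1),(2,3)\}$ on three nodes, with $k=2$ and $S=\{3\}$. The cut is $\theta\le1+2x_1+2x_2$. The sets $\{1\},\{2\},\{3\},\{1,3\}$ are tight and affinely independent, so the cut defines a facet. However, the graph has no root.

More generally, suppose that $k\ge2$ and $j\in T^*\setminus T$. By Theorem 1, the set $S=\{j\}$ generates a facet, although no root reaches $j$. Hence Theorem 1 gives the original statement for exactly those pairs $(G,k)$ for which it is true.

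The next example shows why we examine the face directly instead of looking for a dominating cut of the form (1).

**Example 2.** Take roots $1,2,3$ and leaves $4,5,6$, whose sets of predecessors are $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, respectively. Let $k=2$ and $S=\{4,5,6\}$. No single root reaches $S$, so by condition (ii) the cut $\theta\le3+x_1+x_2+x_3$ does not define a facet.

At this step, the original proof selects $k$ nodes of $S$ with pairwise disjoint sets of root ancestors. Here no such nodes exist, because any two leaves share a root.

In fact, no other cut of the form (1) dominates this one. Suppose that the cut generated by $S'$ does. Every pair of roots is tight for $S$, and hence for $S'$. A leaf outside $\hat R(S')$ would be counted twice in the bound (2) for $S'$ when $X$ is its pair of predecessors. Therefore $\hat R(S')\supseteq S$. Comparing the cuts at $x=\mathbf 0$ gives $\sigma(S')\le3$, so $\hat R(S')=S$ and the two cuts coincide.

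We also note that the original sufficiency proof for $S=\{j\}$ lists the point $(\sigma(\{j\}),\mathbf 0)$, which is not in $P$ because $\sigma(\emptyset)=0$. In our proof, the tight set $\{p\}$ takes its place.

### 4.2 Extensions

**Stronger cuts.** Wu and Küçükyavuz also use their argument to strengthen a cut that violates a necessary condition. Inequality (2) serves the same purpose, because its slack is at least $|S\setminus\hat R(X)|$.

- If $S$ contains a root $i$, then this number is at least $1-x_i$.
- If (ii) fails, then no set of fewer than $k$ nodes reaches $S$. Since $X\cup(S\setminus\hat R(X))$ reaches $S$, the number is at least $k-\sum_jx_j$.

In each case we may subtract the stated quantity, which is nonnegative on $P$, from the right-hand side of (1). In Example 2 this gives $\theta\le1+2(x_1+x_2+x_3)+x_4+x_5+x_6$.

**No cardinality constraint.** The sufficiency proof uses $|S|<k$ only to ensure that the sets it exhibits have at most $k$ nodes. For $k=n$ this is automatic. Hence, without a cardinality constraint, (1) defines a facet if and only if $S$ contains no root.

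**Node weights.** Theorem 1 and its proof are unchanged if $\sigma$ and $r_j$ measure sets by positive node weights. In particular, they apply when each strongly connected component is contracted to one node, weighted by its size.

## 5. Conclusion

The facet conditions for submodular optimality cuts follow from two facts about a union bound. Tight sets must reach $S$, and a feasible set that reaches $S$ with at most one outside node is tight. These facts prove the result of Wu and Küçükyavuz and correct it on graphs where some node has no root ancestor. They also characterize the facet-defining cuts (1) whenever $|S|<k$ or $k=n$. We do not claim a characterization in the remaining cases.

## Appendix A. The Reformulation for General Submodular Functions

Wu and Küçükyavuz quote their Theorem 3.1 from Nemhauser and Wolsey (1981), and deduce finite convergence of their algorithm from it. For completeness, we recall the classical argument. It is not new and is not used above.

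Let $f$ be submodular on $V$, and put $\rho_j(S)=f(S\cup\{j\})-f(S)$. Build $S\cup X$ one element at a time, first starting from $X$ and then starting from $S$. Diminishing returns give

$$f(X)+\sum_{j\in S\setminus X}\rho_j(V\setminus\{j\})\ \le\ f(S\cup X)\ \le\ f(S)+\sum_{j\in X\setminus S}\rho_j(S).$$

For binary $x$, the condition $\theta\le f(x)$ therefore implies

$$\theta\le f(S)-\sum_{j\in S}\rho_j(V\setminus\{j\})(1-x_j)+\sum_{j\notin S}\rho_j(S)x_j\qquad\text{for all }S\subseteq V.$$

If $f$ is nondecreasing, then $f(X)\le f(S\cup X)$, so the first sum may be omitted. In both versions, the choice $S=X$ gives back $\theta\le f(x)$. Thus maximizing $\theta$ subject to the cuts is equivalent to maximizing $f$, over any set of feasible binary vectors.

With finitely many scenarios there are finitely many cuts. Each nonfinal iteration of delayed constraint generation adds a violated cut, which must be new, so the algorithm stops. At that point no scenario value is overestimated. The current solution then attains the upper bound given by the master problem, and is optimal.
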